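# A tight bound on the effect of redundant inequalities on the MTY predictor-corrector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can slow down interior-point methods. We determine by how much. Let $N$ be the number of iterations that the Mizuno-Todd-Ye predictor-corrector algorithm, with its standard neighborhoods, needs to reduce the barrier parameter from $\mu_1$ to $\mu_0$. For every linear optimization problem with a central path, we prove that adding or deleting $k$ redundant inequalities changes $N+\log(\mu_1/\mu_0)$ by at most a factor $\mathcal O(\sqrt k)$. The constant does not depend on the dimension, the number of inequalities or the data. The order $\sqrt k$ is attained, for addition and for deletion, by copies of a single inequality. Moreover, for all sufficiently large $k\le\sqrt n$ we construct a problem with $\Theta(n)$ inequalities on which one halving of the barrier parameter takes $\mathcal O(\sqrt{n/k}\,\log k)$ iterations, but takes $\Omega(\sqrt n)$ iterations after $k$ copies of one inequality are added.

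## 1 Introduction

Path-following interior-point methods (IPMs) reduce the barrier parameter of a linear optimization (LO) problem with $n$ inequalities from $\mu_1$ to $\mu_0$ in $\mathcal O(\sqrt n\log(\mu_1/\mu_0))$ iterations. Adaptive methods such as the Mizuno-Todd-Ye (MTY) predictor-corrector algorithm [8] can be much faster on a given problem. Their iteration count is governed by the curvature integral of Sonnevend, Stoer and Zhao [12, 15]; see also [9].

Lower bounds of order $n^{1/3}$ were found in [12, 13]. A later series of papers [5, 6, 11] bent the central path of the Klee-Minty cube by adding redundant inequalities. Building on [11], Mut and Terlaky [10] proved that the MTY algorithm can need $\Omega(n^{1/2-\epsilon}\log(\mu_1/\mu_0))$ iterations, with $\log(\mu_1/\mu_0)=\mathcal O(\log n)$. Exponential lower bounds, over exponentially long ranges of $\log\mu$, were obtained afterwards in [1, 3].

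In the example of [10], all but $\mathcal O(\log n)$ of the inequalities are redundant. This leaves open how much damage a given number $k$ of redundant inequalities can do. For instance, can a few duplicated rows turn a large easy problem into a worst-case one? Can their removal by a presolver do so?

The closest general result that we know is due to Allamigeon, Dadush, Loho, Natura and Végh [2]. Their algorithm matches path following for any self-concordant barrier up to a polynomial factor. For the barrier of a redundant description, that factor is $\mathcal O(n^{1.5}\log(n+k))$. Their result covers wide neighborhoods and has no additive $\log(\mu_1/\mu_0)$ term, but its factor exceeds the whole classical bound for halving $\mu$. Optimal path following for one fixed description is studied in [4]. We know of no earlier comparison of two descriptions that is independent of $n$.

We measure an interval $[\mu_0,\mu_1]$ by $T=1+L+S$, where $L=\log(\mu_1/\mu_0)$ and $S$ is Sonnevend's curvature. Up to absolute constants, $T$ equals $L$ plus the number of MTY iterations. Our results are the following.

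- Adding or deleting $k$ redundant inequalities changes $T$ by a factor of at most $4\sqrt k$ (Theorem 3.2).
- For addition, the order $\sqrt k$ is attained at every order of magnitude of $T$ (Theorem 5.1). As a by-product, the $\epsilon$ in the bound of [10] can be removed.
- For deletion, the order $\sqrt k$ is attained with bounded initial $T$ (Theorem 6.2).
- When $\mu_1/\mu_0=2$, both directions are attained up to a factor $\log k$ for arbitrarily large $T$ (Theorem 6.3). In particular, $\sqrt n$ duplicated rows can raise the iteration count from $\mathcal O(n^{1/4}\log n)$ to $\Omega(\sqrt n)$.

The constructions borrow from [5, 12] the use of a repeated inequality to push the central path. Polygons with many edges were used to force turns in [7], and interlacing piecewise linear functions appear in [1].

We now fix the terminology. Let $A$ be an $m\times n$ matrix of rank $m$, and consider

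$$\max\{b^Ty:\ s=c-A^Ty\ge0\},\qquad \min\{c^Tx:\ Ax=b,\ x\ge 0\}. \tag{1}$$

Both problems are assumed strictly feasible. Equivalently, the first is strictly feasible and has bounded level sets. We call the inequalities $s_i\ge0$ *rows*. An additional inequality $\sigma(y)\ge0$ is *redundant* if the affine function $\sigma$ is nonnegative on the feasible set. We exclude $\sigma\equiv0$.

Products and quotients of vectors are componentwise, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The central path consists of the feasible points with $xs=\mu\mathbf 1$. Its point $y(\mu)$ maximizes $b^Ty/\mu+\sum_i\log s_i$, and *stationarity* refers to the vanishing of a partial derivative of this function. The value $b^Ty(\mu)$ is within $n\mu$ of the optimum, and it has negative derivative in $\mu$ if $b\neq0$. All constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

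## 2 Sonnevend's curvature and the MTY algorithm

Let $t=\log\mu$, and let a dot denote $d/dt$. Along the central path put

$$u=\dot s/s,\qquad q=u(\mathbf 1-u),$$

so that $\dot x/x=\mathbf 1-u$. For any vector $\alpha$ write $K(\alpha)=\|\alpha(\mathbf 1-\alpha)\|^{1/2}$. Then

$$\kappa=\Big\|\mu\,\frac{dx}{d\mu}\frac{ds}{d\mu}\Big\|^{1/2}=K(u).$$

For an interval $[\mu_0,\mu_1]$ with $0<\mu_0<\mu_1$, define

$$L=\log\frac{\mu_1}{\mu_0},\qquad S=\int_{\mu_0}^{\mu_1}\frac{\kappa}{\mu}\,d\mu,\qquad T=1+L+S=1+\int(1+\kappa)\,dt .$$

The next lemma collects elementary facts. Identities of this kind go back to [12, 15].

**Lemma 2.1.**

1. *For all vectors $\alpha,\delta$ we have $\|\mathbf 1-2\alpha\|_\infty\le1+2K(\alpha)$, hence $\|\alpha\|_\infty,\|\mathbf 1-\alpha\|_\infty\le 1+K(\alpha)$, and*
$$K(\alpha+\delta)\le K(\alpha)+\|\delta\|+\tfrac12. \tag{2}$$
2. *We have $\sum_iq_i=0$ and $\|\dot u\|=\|q\|=\kappa^2$.*
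3. *The function $1/(1+\kappa)$ is $1$-Lipschitz in $t$.*
4. *If $\sigma\ge0$ is redundant and $v=\frac{d}{dt}\log\sigma(y(\mu))$, then $|v|\le1+\kappa$ and $|\dot v+v^2-v|\le2\kappa^2$.*

*Proof.* The first bound follows from $(1-2\alpha_i)^2=1-4\alpha_i(1-\alpha_i)$. It gives
$$K(\alpha+\delta)^2\le K(\alpha)^2+(1+2K(\alpha))\|\delta\|+\|\delta\|^2,$$
which implies (2).

Let $V=s^{-1}\operatorname{range}(A^T)$, so that $V^\perp=x^{-1}\ker A$. Then $u\in V$ and $\mathbf 1-u\in V^\perp$. Also
$$(\ddot s-\dot s)/s=\dot u-q\in V,\qquad(\ddot x-\dot x)/x=-\dot u-q\in V^\perp .$$
The two orthogonality relations give part 2.

Next, $\|\dot q\|=\|(\mathbf 1-2u)\dot u\|\le(1+2\kappa)\kappa^2$. Thus $|\dot\kappa|\le(1+\kappa)^2$ wherever $\kappa>0$. Since $\kappa$ is continuous, part 3 follows.

By Farkas' lemma, $\sigma=\lambda_0+\sum_i\lambda_is_i$ with all $\lambda_i\ge0$. So $v$ is a convex combination of $0$ and the $u_i$. Likewise $\dot v+v^2-v=(\ddot\sigma-\dot\sigma)/\sigma$ is a convex combination of $0$ and the $\dot u_i-q_i$. This proves part 4. □

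Let $\mathcal N(\beta)$ be the set of strictly feasible pairs $(x,s)$ with $\|xs/\mu-\mathbf 1\|\le\beta$, where $\mu=x^Ts/n$. An MTY iteration starts in $\mathcal N(1/4)$. The predictor follows the feasible direction with $s\Delta x+x\Delta s=-xs$ for as long as it stays in $\mathcal N(1/2)$. One centering step then returns to $\mathcal N(1/4)$ without changing $\mu$ [8]. Let $N$ be the number of iterations needed to reach $\mu\le\mu_0$ from an arbitrary point of $\mathcal N(1/4)$ with parameter $\mu_1$.

**Proposition 2.2.** *We have $N+L=\Theta(T)$. Moreover, if the $\mu$-ranges of $N'$ line segments in $\mathcal N(1/2)$ cover $[\mu_0,\mu_1]$, then $T=\mathcal O(N'+L)$.*

This is a variant of the estimate of [15] used in [10]. We need it without a positive lower bound on $\kappa$, so a proof is given in the Appendix.

## 3 An upper bound for the effect of redundant inequalities

Add $k\ge1$ redundant inequalities $\sigma_1\ge0,\dots,\sigma_k\ge0$ to (1). Quantities of the enlarged problem carry a hat, and the two central paths are compared at the same $\mu$. Below, $i$ ranges over the original rows and $j$ over the new ones. Write $\sigma_j=\sigma_j(y(\mu))$ and $\hat\sigma_j=\sigma_j(\hat y(\mu))$, and let $v_j,\hat v_j$ be their logarithmic derivatives in $t$. Thus $\hat\kappa=K((\hat u,\hat v))$. Put

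$$D=\big\|(\hat u,\hat v)-(u,\tfrac12\mathbf 1)\big\| .$$

The key fact is that $D^2$ is a total derivative, up to terms that can be controlled from either one of the two paths.

**Lemma 3.1.** *There are smooth functions $\Psi,E,\hat\Psi,\hat E$ of $t$ such that*

$$D^2=\frac k4-\dot\Psi+E=\frac k4-\dot{\hat\Psi}+\hat E,$$

*where $|\Psi|\le k(1+\kappa)$, $|E|\le2k\kappa^2$, $|\hat\Psi|\le k(1+\hat\kappa)$ and $|\hat E|\le2k\hat\kappa^2$.*

*Proof.* Let $\rho_i=\hat s_i/s_i$, $r_j=\sigma_j/\hat\sigma_j$ and $d_i=\hat u_i-u_i$. Define

$$f_i=\rho_i-1-\log\rho_i\ge0,\qquad g_i=\rho_i^{-1}-1+\log\rho_i\ge0 .$$

Then $\dot f_i=(\rho_i-1)d_i$, $\dot g_i=(1-\rho_i^{-1})d_i$ and $\dot r_j=r_j(v_j-\hat v_j)$.

For all $t$, the vector $\hat x-(x,0)$ lies in $\ker\hat A$, and $(\hat s,\hat\sigma)-(s,\sigma)$ lies in $\operatorname{range}(\hat A^T)$. As in the usual proof of near-monotonicity of the central path [14], their orthogonality gives

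$$\sum_i(f_i+g_i)+\sum_jr_j=k. \tag{3}$$

The derivatives of these two vectors are orthogonal as well. After division by $\mu$, this reads $\sum_iB_i+\sum_jB'_j=0$, where

$$B_i=\Big(\frac{1-\hat u_i}{\rho_i}-(1-u_i)\Big)(\rho_i\hat u_i-u_i),\qquad B'_j=(1-\hat v_j)(\hat v_j-r_jv_j).$$

We drop the indices. Substituting $\hat u=u+d$ gives

$$\begin{aligned}B&=-d^2-(f+g)q-(1-u)\dot f-u\dot g\\&=-d^2-\tfrac{d}{dt}\big[(1-u)f+ug\big]+g(\dot u-q)-f(\dot u+q).\end{aligned}\tag{4}$$

The expression $B$ is unchanged when $u\leftrightarrow\hat u$ and $\rho\leftrightarrow1/\rho$, which exchanges $f$ and $g$. Hence also

$$B=-d^2-\tfrac{d}{dt}\big[(1-\hat u)g+\hat uf\big]+f(\dot{\hat u}-\hat q)-g(\dot{\hat u}+\hat q). \tag{5}$$

For a new row, $B'=\frac14-(\hat v-\frac12)^2-rv(1-\hat v)$. The last product can be written in two ways:

$$rv(1-\hat v)=\tfrac{d}{dt}[rv]-r(\dot v+v^2-v), \tag{6}$$

$$rv(1-\hat v)=\tfrac{d}{dt}[r(1-\hat v)]+r\big(\dot{\hat v}+\hat v(1-\hat v)\big). \tag{7}$$

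Summing over all rows and using (4) and (6) gives the first representation, with

$$\Psi=\sum_i\big[(1-u_i)f_i+u_ig_i\big]+\sum_jr_jv_j,$$

$$E=\sum_i\big[g_i(\dot u_i-q_i)-f_i(\dot u_i+q_i)\big]+\sum_jr_j(\dot v_j+v_j^2-v_j).$$

By Lemma 2.1, the coefficients of $f_i,g_i,r_j$ have absolute value at most $1+\kappa$ in $\Psi$, and at most $2\kappa^2$ in $E$. Now (3) gives the bounds. Using (5) and (7) instead gives the second representation. Its coefficients are bounded in the same way, by parts 1 and 2 of Lemma 2.1 for the enlarged problem. □

**Theorem 3.2.** *For every problem (1), any $k\ge1$ redundant inequalities and every interval $[\mu_0,\mu_1]$,*

$$\frac{T}{4\sqrt k}\le\hat T\le4\sqrt k\,T .$$

*Proof.* Let $\varphi=1/(1+\kappa)$. Then $|\varphi\Psi|\le k$, and $|\dot\varphi|\le1$ almost everywhere. Integration by parts gives

$$\int\varphi D^2\,dt\le2k+\int|\Psi|\,dt+\int\varphi\Big(\frac k4+2k\kappa^2\Big)dt\le2k+3k\int(1+\kappa)\,dt\le3kT .$$

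Since $\int\varphi^{-1}dt\le T$, the Cauchy-Schwarz inequality yields $\int D\,dt\le\sqrt{3k}\,T$. The second representation in Lemma 3.1 gives $\int D\,dt\le\sqrt{3k}\,\hat T$ in the same way.

The number $K((u,\frac12\mathbf 1))=(\kappa^4+k/16)^{1/4}$ lies between $\kappa$ and $\kappa+k^{1/4}/2$. By (2), it differs from $\hat\kappa$ by at most $D+\frac12$. So $|\hat\kappa-\kappa|\le D+k^{1/4}$, and

$$|\hat T-T|\le(\sqrt3+1)\sqrt k\,\min\{T,\hat T\}.$$

The claim follows because $2+\sqrt3<4$. □

**Corollary 3.3.** *The MTY iteration counts satisfy $\hat N=\mathcal O(\sqrt k\,(N+L))$ and $N=\mathcal O(\sqrt k\,(\hat N+L))$.*

*Proof.* Combine Theorem 3.2 with Proposition 2.2. □

So, whatever the underlying problem, $\Omega(F^2)$ redundant inequalities are needed to change $T$ by a factor $F\ge2$.

**Remark 3.4.** The term $L$ cannot be dropped from $T$. The problem $\min\{y:y\ge0\}$ has $\kappa\equiv0$. Add the rows $y+\Lambda^j\ge0$ for $j=1,\dots,k$. By Lemma 2.1(2), at $y=\Lambda^j$ we have $\hat v_j\to\frac12\cdot\frac{j+1/2}{j+1/4}\in[0.5,0.6]$ as $\Lambda\to\infty$. For large $\Lambda$, therefore, $\hat\kappa\ge0.4$ at $k$ values of $t$, and these are far apart because $\mu\le y\le(k+1)\mu$. Lemma 2.1(3) gives $\hat S=\Omega(k)$ on a long enough interval, although $S=0$.

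## 4 Tangent construction

All our examples push the central path against the tangents of the curve $\eta=2\sqrt z$. From now on $k\ge1100$, and

$$H=\Big\lfloor\sqrt{k/1100}\Big\rfloor\ge\frac{\sqrt k}{67},\qquad h=\frac1{2H},\qquad a_j=e^{jh},\qquad z_j=a_j^2 .$$

The tangent at $z_j$ is $\ell_j(z)=a_j+z/a_j$. Since $\ell_i(z_j)=2a_j\cosh((i-j)h)$, we have

$$\ell_i(z_j)-\ell_j(z_j)\ge a_j(i-j)^2h^2. \tag{8}$$

**Lemma 4.1.** *Consider an LO problem with scalar variables $\eta,z$ among its variables, such that $\gamma_i:=\ell_i(z)-\eta\ge0$ on the feasible set for $i=0,\dots,J$. Let $I$ be an interval of $t$ such that the central path has $z\le1$ at one end of $I$ and $z\ge z_J$ at the other. Suppose that for each $j\le J$,*

$$\sum_{i=0}^J\frac1{\gamma_i}\ge\frac{25H^2}{a_j}\quad\text{at all central points with }z=z_j. \tag{9}$$

*Then $\int_I(1+\kappa)\,dt\ge J$.*

*Proof.* Traverse $I$ from the end with $z\le 1$, and let $t_j$ be the first point at which $z=z_j$. These points occur in order.

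At $t_j$, by (8), the terms with $i\ne j$ in (9) sum to at most $\frac{4\pi^2}3H^2/a_j$. As $25-4\pi^2/3>4e$, we get $\gamma_j\le a_jh^2/e$ at $t_j$. At $t_{j+1}$, inequality (8) gives $\gamma_j\ge a_jh^2$. Thus $\log\gamma_j$ changes by at least $1$ between $t_j$ and $t_{j+1}$. By Lemma 2.1(4), the integral of $1+\kappa$ between these points is at least $1$. Sum over $j<J$. □

## 5 A matching lower bound for adding inequalities

We need a problem that contains many tangents, but whose own central path is not bent by them. We split each tangent into two rows by means of an extra variable, and we add mirror images of these rows. By symmetry, their slacks are then constant or proportional to $z$. The redundant copies break the symmetry.

An inequality $|\cdot|\le\cdot$ stands for two rows. For an integer $R\ge1$, consider

$$\begin{array}{lll}\min&z\\ \text{s.t.}&|\eta-w_j|\le a_j,\quad|w_j|\le z/a_j,&j=0,\dots,RH,\\&|\eta|\le p,\\&p\le g_i(z):=8(e^i+ze^{-i}),&i=0,\dots,R,\\&z\ge0&\text{repeated }M\text{ times}.\end{array}\tag{10}$$

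Here $M$ is $k$ plus the number of rows in the first three lines. The enlarged problem has $k$ more copies of $p+\eta\ge0$, hence $2M$ rows. Both problems are strictly feasible, have bounded level sets, and have optimal value $0$.

**Theorem 5.1.** *Let $k\ge1100$ and $R\ge1$. Problem (10) has $\mathcal O(k+R\sqrt k)$ rows. On the interval $[\mu_0,\mu_1]=[\frac1{2M},\frac{e^R}M]$ we have $L=R+\log2$ and*

$$R\le T\le10R,\qquad\hat T\ge\frac{R\sqrt k}{67}.$$

*Proof.* We first show that $\kappa\le4$ for (10). This gives $T\le1+5L\le10R$.

The problem is invariant under $(\eta,w)\mapsto(-\eta,-w)$, so $\eta=0$ and $w=0$ on its central path. Put $\tau_i=p/(g_i-p)$. Stationarity in $p$ says that $\sum_i\tau_i=2$, which determines $p$ as a smooth function of $z$.

Let $\omega$ be the vector of derivatives of the logarithms of all slacks with respect to $\log z$. Let $\vartheta$ and $\theta_i\in(0,1)$ be the corresponding derivatives of $\log p$ and $\log g_i$. The entry of $\omega$ for the row $p\le g_i$ is $\theta_i+\tau_i(\theta_i-\vartheta)$. Two entries equal $\vartheta$, and all others are $0$ or $1$.

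Differentiating $\sum_i\tau_i=2$ gives $\sum_i\tau_i(1+\tau_i)(\vartheta-\theta_i)=0$, so $\vartheta\in(0,1)$. A sum of a nonnegative unimodal function over integers is at most its maximum plus its integral. Hence
$$\sum_i\theta_i(1-\theta_i)=\sum_i\tfrac14\cosh^{-2}(i-\tfrac12\log z)\le\tfrac34,$$
and therefore
$$\|\omega(\mathbf 1-\omega)\|_1\le\tfrac12+\sum_i\big(\theta_i(1-\theta_i)+\tau_i+\tau_i^2\big)\le8 .$$

We have $u=\lambda\omega$ with $\lambda=\dot z/z>0$. Lemma 2.1(2) gives $\lambda-1=\omega^T(\mathbf 1-\omega)/\|\omega\|^2$. Thus $\|u-\omega\|\le8/\|\omega\|\le8/\sqrt M\le\frac14$. By (2), $\kappa\le\sqrt8+\frac34<4$.

Now consider the enlarged problem. Every slack has a nonnegative coefficient of $z$, so stationarity in $z$ gives $z\ge M\mu$. The duality gap gives $z\le2M\mu$. Hence $z(\mu_0)\le1$ and $z(\mu_1)\ge e^R=z_{RH}$. Also $\gamma_i$ is the sum of the two slacks $a_i-\eta+w_i$ and $z/a_i-w_i$. It remains to check (9) with $J=RH$.

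Let $z=z_j$ and $a=a_j$. Then $\eta<2a$ and $g_i=16a\cosh(i-\log a)$, so $p<16a\cosh\frac12<19a$. Stationarity in $p$ reads

$$\frac{k+1}{p+\eta}+\frac1{p-\eta}=\sum_i\frac1{g_i-p}.$$

If $p\le8a$, the left side exceeds $110/a$, while the right side is at most $\sum_i2/g_i\le(1+\pi)/(8a)$. So $p>8a$.

Stationarity in $w_i$ shows that

$$F_i:=\frac1{a_i-\eta+w_i}-\frac1{a_i+\eta-w_i}=\frac1{z/a_i-w_i}-\frac1{z/a_i+w_i}.$$

One of the two slacks that sum to $\gamma_i$ is at least $\gamma_i/2$, so $F_i\le2/\gamma_i$. Finally, stationarity in $\eta$ gives

$$\sum_i\frac2{\gamma_i}\ge\sum_iF_i=\frac{k+1}{p+\eta}-\frac1{p-\eta}\ge\frac{1100H^2}{21a}-\frac1{6a}\ge\frac{50H^2}a .$$

Lemma 4.1 yields $\hat T\ge RH$. □

**Corollary 5.2.** *There is an absolute constant $k_0$ such that for $k\ge k_0$ and $R\ge1$, the problems of Theorem 5.1 satisfy $N=\mathcal O(R)$ and $\hat N=\Omega(R\sqrt k)$. If $R\le\sqrt k$, the enlarged problem has $\hat n=\Theta(k)$ rows and $\hat N=\Omega(\sqrt{\hat n}\,\log(\mu_1/\mu_0))$.*

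*Proof.* Apply Proposition 2.2. The term $L\le2R$ is absorbed when $k$ is large. □

## 6 Lower bounds for halving the barrier parameter

We now treat deletion as well as addition, and we keep $\mu_1/\mu_0=2$. Let $\zeta$ be an affine function of the variables of some problem. Attach two new variables $\eta,z$, which do not enter the objective, by the $2H+6$ rows

$$|\eta-z/a_j|\le a_j\quad(j=0,\dots,H),\qquad|z|\le\zeta,\qquad|\eta|\le9. \tag{11}$$

Call the result *version 0*. *Version 1* has $k$ more copies of $9+\eta\ge0$. *Version 2* is version 1 with $k$ more copies of $9-\eta\ge0$. Thus version 1 arises from version 0 by adding $k$ redundant rows, and from version 2 by deleting $k$ redundant rows. Superscripts indicate the version.

**Lemma 6.1.** *Suppose that the central paths exist.*

1. *Versions 0 and 2 have the same path $y(\mu)$ and the same $\kappa$. On this path $\eta=z=0$.*
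2. *On the central paths of versions 0 and 1, $G:=\frac1{\zeta-z}+\frac1{\zeta+z}\le2k/\zeta$.*
3. *In version 1, if $\zeta\le1$ at one end of an interval $I$ and $\zeta\ge5$ at the other, then $\int_I(1+\kappa)\,dt\ge H$.*

*Proof.* In versions 0 and 2, symmetry gives $\eta=z=0$. Then (11) contributes two slacks equal to $\zeta$, and otherwise constant slacks. This proves part 1, and part 2 for version 0.

In version 1, stationarity in $(\eta,z)$ implies, for every point $(\eta^*,z^*)$ and the current value of $\zeta$,

$$\sum_i\frac{s_i(\eta^*,z^*)}{s_i(\eta,z)}=k+2H+6\le1.01(k+1).$$

The sum is over the rows (11) and their copies. The feasible point $(0,0)$ gives part 2.

If $\zeta\ge5$, then $(4,5)$ satisfies (11). So $13/(9+\eta)\le1.01$, and $\ell_H(z)>\eta>3.8>2\sqrt e=\ell_H(z_H)$. Hence $z>z_H$. If $\zeta\le1$, then $z<1$. At $z=z_j$ we have $\eta<2a_j<4$, and stationarity in $\eta$ gives

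$$\sum_i\frac1{\gamma_i}\ge\frac{k+1}{9+\eta}-\frac1{9-\eta}\ge\frac{1100H^2}{13}-\frac15\ge\frac{25H^2}{a_j}.$$

Part 3 now follows from Lemma 4.1 with $J=H$. □

**Theorem 6.2.** *For every $k\ge1100$ there are a problem with three variables and $\Theta(k)$ rows, and an interval with $\mu_1/\mu_0=2$, such that $\kappa^{(0)}\equiv\kappa^{(2)}\equiv0$ and $T^{(1)}\ge\sqrt k/268$.*

*Proof.* Minimize a variable $\zeta$ subject to (11) and to $M=k+2H+6$ copies of $\zeta\ge0$. In versions 0 and 2 we have $\zeta=(M+2)\mu$. Each $u_i$ is then $0$ or $1$, so $\kappa\equiv0$.

In version 1 we have $M\mu\le\zeta\le2M\mu$, as in Theorem 5.1. By Lemma 6.1(3), the integral of $1+\kappa$ over $\mu\in[\frac1{2M},\frac8M]$ is at least $H$. This range consists of four intervals of ratio $2$, and one of them contributes at least $H/4$. □

So both inequalities of Theorem 3.2 have the correct order in $k$. Next we show that the loss is multiplicative even for a single halving. We make $\zeta$ oscillate many times, so that the same $k$ rows are used repeatedly. Let $M=1000kR^2$ and consider

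$$\begin{array}{lll}\max&\xi\\ \text{s.t.}&s_j:=y_{j\bmod2}-2j\xi+j^2\ge0,&j=0,\dots,R,\\&20R^2-y_0-y_1\ge0&\text{repeated }M\text{ times},\\&\text{the rows (11) with }\zeta=3+\frac52(y_0-y_1).\end{array}\tag{12}$$

The level sets are bounded. The point $\xi=R$, $y_0=y_1=R^2+1$, $\eta=z=0$ is strictly feasible.

**Theorem 6.3.** *Let $k\ge1100$ and let $R\ge\max\{500,\sqrt k\}$ be an integer. Problem (12) has five variables and $\Theta(kR^2)$ rows. On the interval $[\frac1{180kR},\frac1{90kR}]$,*

$$T^{(0)}=T^{(2)}=\mathcal O(R\log k),\qquad T^{(1)}=\Omega(R\sqrt k).$$

*Proof.* **Step 1: location of the path.** Consider a central point of version 0 or 1 with $0\le\xi\le R$. For $\varepsilon\in\{0,1\}$, let $j_\varepsilon$ be an index of parity $\varepsilon$ nearest to $\xi$, and let $\delta_\varepsilon=s_{j_\varepsilon}$. Then $|\xi-j_\varepsilon|\le1$, and for $j$ of parity $\varepsilon$,

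$$y_\varepsilon=\xi^2-(\xi-j_\varepsilon)^2+\delta_\varepsilon,\qquad s_j=\delta_\varepsilon+(\xi-j)^2-(\xi-j_\varepsilon)^2. \tag{13}$$

Let $\Sigma_\varepsilon$ be the sum of $1/s_j$ over these $j$. At most two of them have $|\xi-j|<2$. The others contribute at most $2\sum_{l\ge1}(4l^2-1)^{-1}=1$. Hence
$$1/\delta_\varepsilon\le\Sigma_\varepsilon\le2/\delta_\varepsilon+1.$$

Put $\Phi=M/(20R^2-y_0-y_1)$. Since $y_\varepsilon\ge-1$, we have $\Phi\ge49k$. Stationarity in $y_0$ and $y_1$ gives
$$\Sigma_0=\Phi-\tfrac52G,\qquad\Sigma_1=\Phi+\tfrac52G.$$
The second equation implies $\delta_1\le0.1$, so $\zeta\ge\frac14$ by (13). Lemma 6.1(2) then gives $\frac52G\le20k\le\Phi/2$. Consequently

$$\frac2{3\Phi}\le\delta_\varepsilon\le\frac5\Phi\le0.1,\qquad49k\le\Phi\le56k, \tag{14}$$

where the last bound uses $y_0+y_1\le2R^2+1$.

Stationarity in $\xi$ gives
$$\frac1\mu=\sum_j\frac{2j}{s_j}=4\xi\Phi+2\sum_j\frac{j-\xi}{s_j}.$$
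Separating the indices with $|j-\xi|<2$, we bound the last term in absolute value by $8\Phi+2(R+1)\le kR$. Thus

$$196k\xi-kR\le1/\mu\le224k\xi+kR. \tag{15}$$

The coordinate $\xi$ increases with $1/\mu$ and exceeds $R$ for small $\mu$. It is negative for large $\mu$, because $2\mu\le s_1\le20R^2+1-2\xi$ on the whole path. Applying (15) at $\xi=0$ and $\xi=R$ shows that $0<\xi<R$ throughout our interval. It then gives $\xi(\mu_1)\le\frac{91}{196}R$ and $\xi(\mu_0)\ge\frac{179}{224}R$. So $\xi$ sweeps a range of length at least $R/3$.

**Step 2: version 1.** By (13) and (14), $\zeta\le\frac34$ when $\xi$ is an odd integer, and $\zeta\ge\frac{21}4$ when $\xi$ is an even integer. The range of $\xi$ contains at least $R/7$ disjoint intervals $[2i-1,2i]$. Lemma 6.1(3) gives $T^{(1)}\ge RH/7$.

**Step 3: version 0.** We discard $\eta$, $z$ and the constant slacks. For a direction $\Delta$ in the variables $(\xi,y_0,y_1)$, let $\omega(\Delta)$ be the vector of directional derivatives of the logarithms of the slacks. Let $\xi$ be nonintegral, and put $\Delta=(1,2j_0,2j_1)$. Then

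$$u=\dot\xi\,\big(\omega(\Delta)+\omega(\nu)\big)\quad\text{for some }\nu=(0,\nu_0,\nu_1).$$

Stationarity in $y_0,y_1$ gives $\mathbf 1^T\omega(\nu)=0$. Also $\omega(\nu)\in V$ and $\mathbf 1-u\in V^\perp$, with $V$ as in Lemma 2.1. Hence $u^T\omega(\nu)=0$, that is,

$$\|\omega(\nu)\|^2=-\omega(\Delta)^T\omega(\nu). \tag{16}$$

Write $\omega(\Delta)=\omega'+\omega''$, where $\omega''$ is supported on the $M$ repeated rows and $\omega'$ on the others. The entries of $\omega''$ have absolute value at most $4R\Phi/M\le1/R$. Row $j_\varepsilon$ shows that $|\nu_\varepsilon|\le\delta_\varepsilon\|\omega(\nu)\|$. By (14), the entries of $\omega(\nu)$ on the repeated rows therefore have absolute value at most $10\|\omega(\nu)\|/M$. Now (16) gives
$$\|\omega(\nu)\|\le\|\omega'\|+10/R\le\|\omega'\|+1.$$

We estimate $\omega'$. Since $|j_0-j_1|=1$, the two rows with slack $\zeta$ have entries of size $5/\zeta\le20$. The rows $j_0,j_1$ have entry $0$. For another $j$ of parity $\varepsilon$, let $l=(j+j_\varepsilon)/2$, an integer. By (13), its entry has size

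$$\frac{2|j-j_\varepsilon|}{\delta_\varepsilon+2|j-j_\varepsilon|\,|l-\xi|}\le\frac1{|l-\xi|}.$$

The entries with $|l-\xi|\ge1$ have bounded sum of squares. If $|l-\xi|<1$, then $|j-j_\varepsilon|=2$, and the entry is also at most $4/\delta_\varepsilon\le336k$. Therefore

$$\|\omega'\|=\mathcal O\big(\min\{k,\ 1/\operatorname{dist}(\xi,\mathbb Z)\}\big).$$

The integral of this bound over $0\le\xi\le R$ is $\mathcal O(R\log k)$. By (2),

$$\kappa\le K(\dot\xi\omega'')+|\dot\xi|\,(2\|\omega'\|+1)+\tfrac12,\qquad K(\dot\xi\omega'')\le M^{1/4}\big(1+|\dot\xi|/R\big).$$

Since $\xi$ is monotone and $L=\log2$, integration gives $S^{(0)}=\mathcal O(M^{1/4}+R\log k)$. Finally $M^{1/4}=\mathcal O(R)$, because $k\le R^2$. Version 2 is covered by Lemma 6.1(1). □

**Corollary 6.4.** *There is an absolute constant $k_0$ such that for $k_0\le k\le\sqrt n$ there are a problem with $\Theta(n)$ rows and an interval with $\mu_1/\mu_0=2$ on which the MTY algorithm needs*

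- *$\mathcal O(\sqrt{n/k}\,\log k)$ iterations;*
- *$\Omega(\sqrt n)$ iterations after $k$ copies of one row are added;*
- *$\mathcal O(\sqrt{n/k}\,\log k)$ iterations after $k$ copies of a second row are added as well.*

*In any example with the second property, the first and third counts are $\Omega(\sqrt{n/k})$.*

*Proof.* Take $R=\lceil\sqrt{n/k}\,\rceil$ in Theorem 6.3 and apply Proposition 2.2. The last statement follows from Corollary 3.3. □

**Remark 6.5.** The smaller problem in each of our pairs has repeated rows of its own. This can be avoided at the cost of more variables. Replace each of its rows $s_i\ge0$ by the two rows $s_i\pm\psi_i\ge0$, with a new variable $\psi_i$. None of the resulting rows is redundant. To form the larger problem, add each of the $k$ extra inequalities twice. By symmetry $\psi=0$ on both central paths, so each function $\kappa(\mu)$ becomes $2^{1/4}\kappa(2\mu)$.

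Applied to versions 1 and 2 of Theorem 6.2, this gives a problem with $n$ rows and a straight central path. Once all its redundant rows are removed, one halving of $\mu$ takes $\Omega(\sqrt n)$ MTY iterations.

## 7 Conclusion and future work

The largest factor by which $k$ redundant inequalities can change $N+\log(\mu_1/\mu_0)$ is $\Theta(\sqrt k)$, in either direction. Thus the exponent approached by the redundant Klee-Minty cubes of [10] can be reached, and no other underlying problem, however large, allows a greater one.

Two gaps of a factor $\log k$ remain for large $T$: for addition when $L$ is bounded, and for deletion. We do not know whether Theorem 3.2 or Theorem 6.3 can be improved in these cases. It would also be of interest to find a comparison that is independent of $n$ for long-step IPMs.

## 8 Appendix

**Lemma 8.1.** *Let $(x,s)\in\mathcal N(1/2)$ have parameter $\mu$, and let $\kappa=\kappa(\mu)$. Suppose that $s\alpha\in\operatorname{range}(A^T)$ and $x\beta\in\ker A$, and put $\epsilon=\|\alpha+\beta-\mathbf 1\|$. Then*

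$$\kappa=\mathcal O(1+K(\alpha)+\epsilon),\qquad K(\alpha)=\mathcal O(1+\kappa+\epsilon).$$

*Proof.* Let $\rho=s/s(\mu)$, $\chi=x/x(\mu)$ and $w=\rho\chi=xs/\mu$. From $(\rho-\mathbf 1)^T(\chi-\mathbf 1)=0$ we get $\|\sqrt\rho-\sqrt\chi\|=\|\mathbf 1-\sqrt w\|\le\frac12$. Also
$$\sqrt{\rho_i}-\sqrt{\chi_i}=2w_i^{1/4}\sinh\big(\tfrac14\log(\rho_i/\chi_i)\big),\qquad w_i\in[\tfrac12,\tfrac32].$$
So $\|\log(\rho/\chi)\|$ and $\|\log(\rho\chi)\|$ are $\mathcal O(1)$. Hence $\|\rho^{\pm1}-\mathbf 1\|$ and $\|\chi^{\pm1}-\mathbf 1\|$ are $\mathcal O(1)$.

The vectors $a=\rho\alpha-u\in V$ and $\bar a=\chi\beta-(\mathbf 1-u)\in V^\perp$ are orthogonal, and
$$a+\bar a=(\rho-\mathbf 1)\alpha+(\chi-\mathbf 1)\beta+(\alpha+\beta-\mathbf 1).$$
By Lemma 2.1(1), $\|a\|=\mathcal O(1+K(\alpha)+\epsilon)$. The same bound then holds for $\alpha-u=a-(\rho-\mathbf 1)\alpha$.

The vectors $\sqrt w\,a/\rho$ and $\sqrt w\,\bar a/\chi$ are orthogonal too, and
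$$a/\rho+\bar a/\chi=(\alpha+\beta-\mathbf 1)+u(\mathbf 1-\rho^{-1})+(\mathbf 1-u)(\mathbf 1-\chi^{-1}).$$
Thus $\|a/\rho\|=\mathcal O(1+\kappa+\epsilon)$, and the same bound holds for $\alpha-u=a/\rho-u(\mathbf 1-\rho^{-1})$. Both claims now follow from (2). □

*Proof of Proposition 2.2.* At an MTY iterate, put $\alpha=-\Delta s/s$ and $\beta=-\Delta x/x=\mathbf 1-\alpha$. A predictor step of length $\theta$ replaces $\mu$ by $(1-\theta)\mu$, and replaces $w=xs/\mu$ by
$$w+\frac{\theta^2}{1-\theta}\,w\alpha(\mathbf 1-\alpha).$$
Lemma 8.1 gives $K(\alpha)=\mathcal O(1+\kappa)$. Hence the step decreases $t$ by at least $c_0/(1+\kappa)$, for an absolute constant $c_0\in(0,1)$. By Lemma 2.1(3), each iteration except the last contributes at least $c_0/2$ to $\int(1+\kappa)\,dt$. So $N+L=\mathcal O(T)$.

For the converse, note that $\mu$ is affine along any feasible segment. Consider a segment $(x,s)$ in $\mathcal N(1/2)$, parametrized by $\mu\in[\bar\mu e^{-l},\bar\mu]$ with $0<l\le1$. Primes denote derivatives in $\mu$ along it.

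The vector $P=xs-\mu\mathbf 1$ is a quadratic polynomial in $\mu$, and $\|P\|\le\bar\mu/2$ on an interval of length at least $\bar\mu l/2$. Interpolation at the endpoints and the midpoint gives $\|P'\|=\mathcal O(1/l)$ and $\|\mu P''\|=\mathcal O(1/l^2)$.

Put $\alpha=\mu s'/s$ and $\beta=\mu x'/x$. Then $P'=w(\alpha+\beta)-\mathbf 1$ and $\mu P''=2w\alpha\beta$. Hence $\epsilon=\|\alpha+\beta-\mathbf 1\|=\mathcal O(1/l)$ and $\|\alpha\beta\|=\mathcal O(1/l^2)$. The inequality
$$K(\alpha)^2\le\|\alpha\beta\|+(1+K(\alpha))\epsilon$$
gives $K(\alpha)=\mathcal O(1/l)$. By Lemma 8.1, $\kappa=\mathcal O(1/l)$ on the whole range of the segment. The integral of $1+\kappa$ over this range is therefore $\mathcal O(1)$.

Given $N'$ segments whose ranges cover $[\mu_0,\mu_1]$, shorten them so that their ranges partition this interval. Then cut them into at most $N'+L$ pieces with $l\le1$. This gives $T=\mathcal O(N'+L)$. In particular, the bound applies to the $N$ predictor segments of the MTY algorithm. □

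## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *SIAM Journal on Computing*, 2025. arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, 2022. arXiv:2201.02186.

[4] D. Dadush, H. Ma, B. Natura, and L. A. Végh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. Available at `https://homepages.cwi.nl/~dadush/papers/trust-region.pdf`.

[5] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optimization Methods and Software*, 21(5):851–865, 2006.

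[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113(1):1–14, 2008.

[7] A. Deza, T. Terlaky, and Y. Zinchenko. Polytopes and arrangements: diameter and curvature. *Operations Research Letters*, 36(2):215–222, 2008.

[8] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18(4):964–981, 1993.

[9] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115(1):105–149, 2008.

[10] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Manuscript, Lehigh University, 2014.

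[11] E. Nematollahi and T. Terlaky. A simpler and tighter redundant Klee–Minty construction. *Optimization Letters*, 2(3):403–414, 2008.

[12] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[13] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62(1):233–252, 1996.

[14] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74(1):79–120, 1996.

[15] G. Zhao and J. Stoer. Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Applied Mathematics and Optimization*, 27:85–103, 1993.
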